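# Necessary and Sufficient Conditions on the Viscosity Mapping in Iterative Schemes for Zeros of Monotone Operators in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which mappings $g$ can replace the weak contraction in Jung's composite viscosity scheme in a real Hilbert space, under his control conditions. Let $g$ be defined on the whole space and Lipschitz on bounded sets. We prove that, for every maximal monotone operator with a zero, all bounded iterative sequences converge strongly to a limit independent of the initial point and the viscosity weights if and only if $I-g$ is strictly pseudomonotone and of class $(S_+)$. For nonexpansive $g$ on the whole space, we also characterize strong convergence of all bounded iterative sequences when the control sequences are prescribed in advance.

## 1. Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. In $H$ the accretive operators are the monotone ones. We consider a monotone operator $A$ such that
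$$F:=A^{-1}0\ne\emptyset,\qquad \overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA),\tag{1.1}$$
and write $J_r=J_r^A=(I+rA)^{-1}$. For $C=H$, condition (1.1) says that $A$ is maximal monotone and has a zero. Given $g:C\to C$ and $\{\alpha_n\},\{\beta_n\}\subset[0,1]$, an *orbit* is a sequence with $x_0\in C$ and
$$y_n=\beta_nx_n+(1-\beta_n)J_{r_n}x_n,\qquad x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)y_n.\tag{IS}$$

This scheme is a form of the viscosity method of Moudafi [1] and Xu [2]. In 2010, Jung [3] studied it under the conditions

- (C1) $\alpha_n\to0$;
- (C2) $\sum_n\alpha_n=\infty$;
- (B′) $\limsup_n\beta_n<1$;
- (R) $\inf_nr_n>0$ and $r_{n+1}-r_n\to0$,

together with $\liminf_n\beta_n>0$. He worked in three classes of reflexive spaces, each containing the Hilbert spaces. His last theorem allows $g$ to be *weakly contractive*, meaning that $\|g(x)-g(y)\|\le\|x-y\|-\psi(\|x-y\|)$ for a continuous, strictly increasing $\psi$ with $\psi(0)=0$. In $H$, it states that every orbit converges strongly to the only solution of
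$$q\in F,\qquad \langle Mq,p-q\rangle\ge0\quad(p\in F),\qquad\text{where } M:=I-g.\tag{1.2}$$

Other sufficient conditions are known for related schemes. In 2007, Suzuki [4] treated Meir–Keeler contractions, and in 2022 Kohlenbach and Pinto [5] gave quantitative versions for Rakotch mappings. Yamada [6] assumed strong monotonicity of $M$, Khanh and Vuong [7] used strong pseudomonotonicity for the projection method, and Nevanlinna and Reich [8] used Pazy's convergence condition. For paramonotone operators in finite dimensions, Yamada and Ogura [9] showed that the distance to the solution set tends to zero. Hierarchical problems without a contraction were treated in [10, 11] under additional hypotheses on the weights and the underlying problem. We know of no converse to these results.

*Question.* For exactly which mappings $g$ does the conclusion of Jung's theorem remain true?

We answer this question in Hilbert spaces by means of two classical notions. The mapping $M$ is *strictly pseudomonotone* [12] if
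$$x\ne y,\quad\langle My,x-y\rangle\ge0\quad\Longrightarrow\quad\langle Mx,x-y\rangle>0.$$
It is of *class $(S_+)$* [13] if
$$z_m\rightharpoonup z,\quad\limsup_m\langle Mz_m,z_m-z\rangle\le0\quad\Longrightarrow\quad z_m\to z.$$

Theorem 1 shows that these two properties make every bounded orbit converge strongly, provided $g$ is continuous and bounded on bounded sets. Theorem 2 constructs a counterexample for *every* $g:H\to H$ that is Lipschitz on bounded sets and lacks either property. It uses the freedom in $\{\alpha_n\}$ that distinguishes Jung's theorem, where only (C1) and (C2) are imposed. Theorem 3 treats nonexpansive $g:H\to H$ with all three control sequences prescribed, and allows the limit to depend on $x_0$. The characterizations are proved for Hilbert spaces only, but the counterexamples restrict any extension of [3] that covers these spaces.

The proof of Theorem 1 uses occupation measures, a tool from stochastic approximation (see [14]), to control the loss of compactness. The counterexamples turn a vector through many small angles by projections, an idea found in Hundal [15]. Güler [16] showed that the proximal point algorithm, which corresponds to $g=I$, need not converge strongly. Counterexamples built from nested convex sets appear in Bolte and Pauwels [17].

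## 2. Preliminaries and Lemmas

Conditions (C1), (B′) and (R) are assumed throughout. We put $T_n=\beta_nI+(1-\beta_n)J_{r_n}$. The projection onto a closed convex set $G$ is $P_G$, and its normal cone operator is $N_G$. A *half-space* always means a set $G=\{x:\langle h,x\rangle\le0\}$ with $\|h\|=1$. For such a set, $x-P_Gx=\max\{\langle h,x\rangle,0\}h$.

We use the following standard facts [18]. The set $F$ is closed and convex, and it is the fixed point set of the nonexpansive mapping $J_r$. The mapping $I-J_r$ is demiclosed on $C$. For $x\in C$ and $p\in F$,
$$\|J_rx-p\|^2\le\|x-p\|^2-\|x-J_rx\|^2,\qquad \|J_sx-J_rx\|\le|1-s/r|\,\|x-J_rx\|.\tag{2.1}$$
Adding a monotone Lipschitz mapping $H\to H$ preserves maximal monotonicity. Finally, replacing $g$ by $g(\cdot+z)-z$ and $A$ by $A(\cdot+z)$ only translates the orbits.

**Lemma 1.** *Suppose that $\|g(x)\|\le k\|x\|+c$ on $C$. If $k<1$, or if $D(A)$ is bounded, then every orbit is bounded.*

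*Proof.* In the first case, $\|x_{n+1}-p\|\le(1-(1-k)\alpha_n)\|x_n-p\|+\alpha_nc'$ for $p\in F$ and a constant $c'$. In the second, $\|x_{n+1}\|\le(k\alpha_n+\beta_n)\|x_n\|+c'$, and $\limsup_n(k\alpha_n+\beta_n)<1$. □

**Lemma 2.** *Let $\{x_n\}$ be an orbit such that $\{x_n\}$ and $\{g(x_n)\}$ are bounded.*

(i) *Every weak cluster point of $\{x_n\}$ lies in $F$.*

(ii) *For each bounded $K\subset F$ there are $\eta_n\to0$ such that*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\alpha_n\langle Mx_n,x_n-p\rangle+\alpha_n\eta_n\qquad(p\in K).\tag{2.2}$$

(iii) *Under* (C2), *$\liminf_n\langle Mx_n,x_n-p\rangle\le0$ for each $p\in F$. If, in addition, $g$ is continuous and $x_n\to q$, then $q$ solves* (1.2).

*Proof.* Put $d_n=\|x_n-J_{r_n}x_n\|$. We have $x_{n+1}-y_n\to0$ and
$$\|y_n-J_{r_n}y_n\|\le\|y_n-J_{r_n}x_n\|+\|x_n-y_n\|=d_n.$$
With (2.1) and (R), this gives $d_{n+1}\le d_n+o(1)$.

Fix $p\in F$. By (2.1) and (B′), there is $c>0$ such that, for large $n$,
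$$cd_n^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+o(1).$$
Summing over $\ell$ consecutive indices, we obtain $c\ell\limsup_nd_n^2\le\sup_n\|x_n-p\|^2$ for every $\ell$. Hence $d_n\to0$. For $r=\inf_nr_n$ we have $\|x_n-J_rx_n\|\le2d_n$, and demiclosedness gives (i).

It also follows that $y_n-x_n\to0$ and $x_{n+1}-x_n\to0$. Thus (ii) is a consequence of $\|y_n-p\|\le\|x_n-p\|$ and
$$\|x_{n+1}-p\|^2\le\|y_n-p\|^2+2\alpha_n\langle g(x_n)-y_n,x_{n+1}-p\rangle.$$
Summing (2.2) gives (iii). □

The next lemma is known (see [19]), and we include its short proof.

**Lemma 3.** *Let $M$ be continuous and either monotone or strictly pseudomonotone. Every nonempty bounded closed convex $K\subset C$ contains a point $q$ with $\langle Mq,p-q\rangle\ge0$ for all $p\in K$.*

*Proof.* For a nonempty finite $E\subset K$, Brouwer's theorem gives a fixed point $u$ of $P_{\operatorname{co}E}\circ g$. For $p\in E$ we have $\langle Mu,p-u\rangle\ge0$, and hence $\langle Mp,p-u\rangle\ge0$. By weak compactness, some $q\in K$ satisfies $\langle Mp,p-q\rangle\ge0$ for all $p\in K$. Replace $p$ by $q+t(p-q)$, divide by $t$, and let $t\downarrow0$. □

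The last two lemmas are the tools for the counterexamples.

**Lemma 4.** *Let $C=H$, let $g$ be continuous, and let $G,G_1,G_2,\dots$ be nonempty closed convex sets. Let $\delta,\delta_1,\delta_2,\dots$ be positive.*

(i) *If $A':H\to H$ is monotone and Lipschitz, then $\|J_r^{A+A'}x-J_r^Ax\|\le r\|A'J_r^Ax\|$.*

(ii) *Fix $x_0$, the control sequences and $n$. As $\delta\downarrow0$, the $n$th iterate for $A+\delta(I-P_G)$ tends to that for $A$. If the $G_i$ have a common point and $\sum_i\delta_i<\infty$, then the $n$th iterate for $A+\sum_{i\le m}\delta_i(I-P_{G_i})$ tends, as $m\to\infty$, to that for the full sum.*

(iii) *If $F\cap G\ne\emptyset$, then the zero set of $A+\delta(I-P_G)$ is $F\cap G$.*

(iv) *If $u$ and $u'=P_Gu$ both lie in $F$, then*
$$J_r^{A+\delta(I-P_G)}\big(u'+t(u-u')\big)=u'+\frac{t}{1+r\delta}(u-u')\qquad(0\le t\le1).$$

*Proof.* If $y=J_r^Ax$, then $y=J_r^{A+A'}(x+rA'y)$, which proves (i).

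Each $I-P_{G_i}$ is monotone and nonexpansive, and vanishes on $G_i$. So in both parts of (ii) the resolvents converge pointwise, by (i). Since they are nonexpansive, (ii) follows by induction on $n$.

If $x$ is a zero of $A+\delta(I-P_G)$ and $p\in F\cap G$, then
$$0\ge\langle x-P_Gx,x-p\rangle\ge\|x-P_Gx\|^2.$$
Hence $x\in G$, and then $x\in F$. The reverse inclusion in (iii) is clear.

For (iv), the point $y$ on the right lies in $F$ and satisfies $P_Gy=u'$ and $y+r\delta(y-u')=u'+t(u-u')$. □

**Lemma 5.** *Let $e,e'$ be orthonormal and $0<R'<R$. There are points $u_0=Re,u_1,\dots,u_s=R'e'$ and half-spaces $G_1,\dots,G_s$ such that*
$$P_{G_i}u_{i-1}=u_i,\qquad u_j\in G_i\quad(j\ge i).\tag{2.3}$$
*Each $u_i$ is a nonnegative combination of $e,e'$ of norm at most $R$. Each $G_i$ contains all $x$ with $\langle x,e\rangle=0$ and $\langle x,e'\rangle\ge0$. The number $s$ depends only on $R'/R$.*

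*Proof.* Choose $0=\theta_0<\dots<\theta_s=\pi/2$ with $\prod_i\cos(\theta_i-\theta_{i-1})=R'/R$. This is possible by continuity. Indeed, for fixed $s\ge2$ the product takes arbitrarily small positive values and also the value $\cos^s(\pi/(2s))$, which tends to $1$ as $s\to\infty$. Put
$$w_i=\cos\theta_i\,e+\sin\theta_i\,e',\qquad h_i=\sin\theta_i\,e-\cos\theta_i\,e',$$
and let $u_i=\langle u_{i-1},w_i\rangle w_i$ and $G_i=\{x:\langle h_i,x\rangle\le0\}$. Then (2.3) follows from $\langle h_i,w_j\rangle=\sin(\theta_i-\theta_j)$, and the other assertions are immediate. □

## 3. Main Results

We begin with the convergence theorem.

**Theorem 1.** *Assume* (1.1), (C1), (C2), (B′) *and* (R). *Let $g:C\to C$ be continuous and bounded on bounded sets, and let $M=I-g$ be strictly pseudomonotone and of class $(S_+)$. If an orbit $\{x_n\}$ is bounded, then* (1.2) *has exactly one solution, and $\{x_n\}$ converges strongly to it.*

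*Proof.* Let $K$ be the intersection of $F$ with a closed ball containing the orbit. By Lemma 2(i), $K$ contains all weak cluster points of the orbit. Take $q\in K$ from Lemma 3.

For every sequence $z_m\rightharpoonup z$ in $C$ we have
$$\liminf_m\langle Mz_m,z_m-z\rangle\ge0.\tag{3.1}$$
Indeed, a subsequence along which this expression has a negative limit would converge strongly by $(S_+)$, and the limit would then be zero.

*Step 1. We prove that $\liminf_n\langle Mx_n,x_n-q\rangle\ge0$.*

It suffices to consider a subsequence converging weakly to some $z\in K$. If $z=q$, use (3.1). Otherwise put $y=q+t(z-q)$ with $0<t<1$. Since $\langle Mq,y-q\rangle\ge0$, strict pseudomonotonicity gives $\langle My,y-q\rangle>0$, that is, $\langle My,z-y\rangle>0$. Along the subsequence we therefore eventually have $\langle My,x_n-y\rangle>0$, and so $\langle Mx_n,x_n-y\rangle>0$. It follows that
$$\langle Mx_n,x_n-q\rangle\ge-t\|Mx_n\|\,\|z-q\|.$$
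Since $t$ is arbitrary, the claim follows.

*Step 2. We prove that for each $\varepsilon>0$ there is $\tau$ with the following property: if $l\ge\tau$ and $\|x_n-q\|\ge\varepsilon$ for $l\le n<m$, then $\sum_{n=l}^{m-1}\alpha_n\le\tau$.*

Suppose not. Then there are finite intervals of indices $I_j$ on which $\|x_n-q\|\ge\varepsilon$, such that $\min I_j\to\infty$ and $\sigma_j:=\sum_{n\in I_j}\alpha_n\to\infty$.

Let $H_0$ be the closed span of all $x_n$ and $Mx_n$. Let $U$ be a closed ball of $H_0$ containing these vectors, with the weak topology. Since $H_0$ is separable, $U$ is compact and metrizable. For a suitable $L$, the points
$$\omega_n=(x_n,\,Mx_n,\,\langle Mx_n,x_n\rangle)$$
lie in the compact metrizable space $X=U\times U\times[-L,L]$. Let $\mu_j$ be the probability measure that places mass $\alpha_n/\sigma_j$ at $\omega_n$ for each $n\in I_j$. After passing to a subsequence, $\mu_j$ converges weakly to a probability measure $\mu$ on $X$.

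Each point $(z,w,c)$ of the support of $\mu$ is the limit of a sequence $\omega_{n_i}$ with $n_i\to\infty$ and $n_i\in\bigcup_jI_j$. Hence $z\in K\cap H_0$, and (3.1) gives
$$c-\langle w,z\rangle=\lim_i\langle Mx_{n_i},x_{n_i}-z\rangle\ge0.\tag{3.2}$$

Choose convex hulls of finite sets $K_1\subset K_2\subset\cdots\subset K\cap H_0$ whose union is dense in $K\cap H_0$. Taking $p=P_{K_k}x_n$ in (2.2), we get
$$\operatorname{dist}(x_{n+1},K_k)^2\le\operatorname{dist}(x_n,K_k)^2-2\alpha_n\langle Mx_n,x_n-P_{K_k}x_n\rangle+\alpha_n\eta_n.$$
The projection $P_{K_k}$ factors through the orthogonal projection onto the finite-dimensional span of $K_k$. It is therefore weak-to-norm continuous, and $c-\langle w,P_{K_k}z\rangle$ is a continuous function on $X$. Summing over $I_j$, dividing by $\sigma_j$ and letting $j\to\infty$ yields
$$\int\big(c-\langle w,P_{K_k}z\rangle\big)\,d\mu\le0.\tag{3.3}$$
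In the same way, (2.2) with $p=q$ yields
$$\int\big(c-\langle w,q\rangle\big)\,d\mu\le0.\tag{3.4}$$

On the support of $\mu$ we have $P_{K_k}z\to z$. Dominated convergence in (3.3), combined with (3.2), shows that $c=\langle w,z\rangle$ almost everywhere. At each such point of the support, (3.2) and $(S_+)$ give $x_{n_i}\to z$ strongly. Thus $w=Mz$ and $\|z-q\|\ge\varepsilon$. Since $\langle Mq,z-q\rangle\ge0$, we obtain
$$c-\langle w,q\rangle=\langle Mz,z-q\rangle>0$$
almost everywhere. This contradicts (3.4).

*Step 3. We prove that $x_n\to q$.*

Fix $\varepsilon>0$. By Step 2 and (C2), $\|x_n-q\|<\varepsilon$ for infinitely many $n$. For large $m$, let $l(m)$ be the last such index not exceeding $m$. Then $l(m)\to\infty$, and eventually $\sum_{n=l(m)}^{m-1}\alpha_n\le\tau+1$. By Step 1 and (2.2), there are nonnegative $\eta_n'\to0$ with
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2+\alpha_n\eta_n'.$$
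Summing from $l(m)$ to $m-1$ gives $\limsup_m\|x_m-q\|\le\varepsilon$. Hence $x_n\to q$.

By Lemma 2(iii), $q$ solves (1.2). Strict pseudomonotonicity excludes a second solution. □

*Remark 1.* Suppose that $g$ is a Rakotch mapping: for each $\varepsilon>0$ there is $k<1$ such that $\|g(x)-g(y)\|\le k\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$. Then $M$ is strictly monotone and of class $(S_+)$, and all orbits are bounded by Lemma 1. On convex sets, Meir–Keeler contractions are Rakotch mappings [4, 5]. So are weak contractions, as one sees by dividing $[x,y]$ into pieces of length between $\varepsilon$ and $2\varepsilon$. Theorem 1 therefore contains the Hilbert space case of [3, Theorems 1–3].

*Remark 2.* The usual convergence proofs need a positive lower bound for $\langle Mx,x-q\rangle$ on bounded subsets of $F$ away from $q$. The hypotheses of Theorem 1 give no such bound. Let $\{e_m\}$ be the standard basis of $\ell^2$ and let $De_m=e_m/m$. On $\mathbb R\times\ell^2$ put $g(a,v)=(2\|v\|,-Dv)$. For $x=(a,v)$ and $x'=(a',v')$,
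$$\langle Mx-Mx',x-x'\rangle\ge(|a-a'|-\|v-v'\|)^2+\langle D(v-v'),v-v'\rangle.$$
Hence $M$ is strictly monotone and of class $(S_+)$. For $A=0$ we have $q=0$, yet $\langle Mx,x\rangle=1/m$ at $x=(1,e_m)$.

We now show that each of the two properties is necessary.

**Theorem 2.** *Let $g:H\to H$ be Lipschitz on bounded sets, and fix $\{\beta_n\}$ and $\{r_n\}$ satisfying* (B′) *and* (R).

(i) *If $M$ is not of class $(S_+)$, then some bounded orbit fails to converge strongly. Its weights $\{\alpha_n\}$ satisfy* (C1) *and* (C2), *and its operator $A$ is the Lipschitz gradient of a convex function that attains its minimum.*

(ii) *If $M$ is not strictly pseudomonotone, then there is a segment $F$ such that $A=N_F$ has two bounded orbits that do not converge to a common point. Each has weights satisfying* (C1) *and* (C2).

*Proof of* (i). After a translation, there is a sequence with
$$v_m\rightharpoonup0,\qquad\|v_m\|\to\rho>0,\qquad\limsup_m\langle Mv_m,v_m\rangle\le0.$$
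Let $L\ge1$ be a Lipschitz constant of $M$ on the ball $\|x\|\le3\rho$. Put $a_k=1/(2Lk)$ and fix $x_0$ with $\|x_0\|=2\rho$.

A *stage* consists of a finitely supported sequence $\{\alpha_n\}$ and a finite sum $A=\sum_i\delta_i(I-P_{G_i})$, where $\delta_i>0$ and the $G_i$ are half-spaces with normals $h_i$. The zero set of $A$ is the convex cone $F=\bigcap_iG_i$.

The vector $x-T_nx$ is a nonnegative combination of the $h_i$. Consequently,
$$\langle T_nx,y\rangle\ge\langle x,y\rangle\qquad(x\in H,\ y\in F).\tag{3.5}$$
Beyond the support of $\{\alpha_n\}$, the orbit from $x_0$ stays in a finite-dimensional affine subspace, and its distance to each point of $F$ is nonincreasing. By Lemma 2(i), it converges strongly to a point of $F$. We call this point the *limit of the stage*.

*Step 1. We move the limit by one projection.*

Consider a stage with limit $p$. Let $G$ be a half-space, and suppose that $u,P_Gu\in F$ and $\|p-u\|<\eta$. We claim that, for all sufficiently small $\delta>0$, adding $\delta(I-P_G)$ gives a stage whose limit is at distance less than $\eta$ from $P_Gu$.

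Choose $N$ beyond the support of $\{\alpha_n\}$ with $\|x_N-u\|<\eta$. By Lemma 4(ii), this inequality persists for small $\delta$. By Lemma 4(iv), the new mappings $T_n$ satisfy
$$T_n\cdots T_Nu=P_Gu+\prod_{l=N}^n\Big(1-\frac{(1-\beta_l)r_l\delta}{1+r_l\delta}\Big)(u-P_Gu)\longrightarrow P_Gu.$$
They are nonexpansive, so the claim follows.

*Step 2. We turn the limit into a new direction and insert one nonzero weight.*

Start from the stage $A=0$, $\alpha_n\equiv0$, whose limit is $x_0$. In round $k\ge1$ we are given a stage whose limit $p$ satisfies $\|p\|>\rho$, and orthonormal vectors $f_1,\dots,f_{k-1}$. Choose $R_k$ with $\rho<R_k<\min\{\|p\|,2\rho\}$.

Project $v_m$ onto the orthogonal complement of $p$, the current normals $h_i$, and $f_1,\dots,f_{k-1}$. For large $m$, let $e_m$ be the normalized projection. Then $\rho e_m-v_m\to0$, and hence
$$\limsup_m\langle M(R_ke_m),e_m\rangle\le L(R_k-\rho).$$
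Since $a_kL\le1/2$, some $f_k=e_m$ satisfies $\langle R_kf_k-a_kM(R_kf_k),f_k\rangle>\rho$. Choose $\eta\in(0,\rho/4)$ such that
$$\|x-R_kf_k\|<\eta\quad\Longrightarrow\quad\langle x-a_kMx,f_k\rangle>\rho.\tag{3.6}$$

Apply Lemma 5 to pass from $p$ to $R_kf_k$. All the resulting points lie in the current cone $F$, because it contains $p$ and $f_k$. By (2.3), Step 1 can be applied to the half-spaces of the lemma one after another. We reach a stage whose zero set contains $f_k$ and whose limit $p'$ satisfies $\|p'-R_kf_k\|<\eta$.

Now change one weight $\alpha_N$, beyond the current support, from $0$ to $a_k$. The iterates up to $x_N$ are unchanged. As $N\to\infty$, we have $x_N\to p'$, and the new $x_{N+1}$ tends to $p'-a_kMp'$. By (3.6), we can fix $N=N_k$ so that
$$\|x_{N_k}-R_kf_k\|<\rho/4,\qquad\langle x_{N_k+1},f_k\rangle>\rho.$$
By (3.5), the limit of the new stage has norm greater than $\rho$. Thus the next round can be carried out.

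*Step 3. We pass to the infinite sum.*

Number the added half-spaces $G_1,G_2,\dots$ across all rounds. Step 1 allows each $\delta_i$ to be arbitrarily small. When choosing it, we require that $\delta_i\le2^{-i}$ and that the addition moves each previously selected iterate $x_{N_k}$ by less than $2^{-i}\rho/4$. This is possible by Lemma 4(ii). Put
$$A=\sum_{i\ge1}\delta_i(I-P_{G_i})=\nabla\Big(\tfrac12\sum_{i\ge1}\delta_i\operatorname{dist}(\cdot,G_i)^2\Big).$$
This operator is Lipschitz and vanishes at $0$. Let $\alpha_{N_k}=a_k$, and let all other weights be $0$. Then (C1) and (C2) hold.

By Lemma 4(ii), the orbit from $x_0$ satisfies $\|x_{N_k}-R_kf_k\|\le\rho/2$ for every $k$. Hence
$$\|x_{N_k}-x_{N_j}\|\ge(\sqrt2-1)\rho\qquad(j\ne k),$$
so the orbit does not converge. The points $x_{N_k}$ are bounded, and therefore so are the points $x_{N_k+1}$. At every other step the norm does not increase. Thus the orbit is bounded.

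*Proof of* (ii). There are $q\ne z$ with $\langle Mq,z-q\rangle\ge0$ and $\langle Mz,q-z\rangle\ge0$. Call the endpoint $q$ of $[q,z]$ *trapping* if either $Mq=0$, or $\langle Mx,z-q\rangle\ge0$ for all $x\in[q,z]$ near $q$. Define the same notion for $z$ by symmetry.

We may assume that both endpoints are trapping. This is clear if $\langle Mx,z-q\rangle$ vanishes on the segment. Otherwise, after interchanging $q$ and $z$ if necessary, some $z'\in[q,z]$ satisfies $\langle Mz',q-z'\rangle>0$. For small $t>0$, the point $z''=z'+tMq$ satisfies
$$\langle Mz'',q-z''\rangle>0,\qquad\langle Mq,z''-q\rangle\ge t\|Mq\|^2.$$
By continuity, both endpoints of $[q,z'']$ are trapping.

Let $F=[q,z]$ and $A=N_F$, so that $J_r=P_F$. By symmetry, it suffices to find, for each small $\varepsilon>0$, a bounded orbit that comes within $\varepsilon$ of $q$ infinitely often. If $Mq=0$, take the constant orbit. Otherwise, for small $\varepsilon$,
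$$p\in F,\quad\|p-q\|\le\varepsilon,\quad a\ge0\quad\Longrightarrow\quad P_F(p-aMp)\in[q,p].\tag{3.7}$$

Start at $x_0=p_0=q$. We take $\alpha_{N_k}=1/k$ and all other weights zero, and put $p_k=P_Fx_{N_k+1}$. If no later weight were nonzero, the orbit would converge to $p_k$. We can therefore choose $N_1<N_2<\cdots$ successively so that
$$\|x_{N_k}-p_{k-1}\|\le2^{-k}\varepsilon,\qquad\big\|p_k-P_F\big(p_{k-1}-k^{-1}Mp_{k-1}\big)\big\|\le2^{-k}\varepsilon.$$
By (3.7) and induction, $\|p_k-q\|\le(1-2^{-k})\varepsilon$ and $\|x_{N_k}-q\|\le\varepsilon$. The distance to $q$ does not increase at steps with zero weight, so the orbit is bounded. □

Theorems 1 and 2 together answer the question in the introduction.

**Corollary 1.** *Let $g:H\to H$ be Lipschitz on bounded sets, and fix $\{\beta_n\}$ and $\{r_n\}$ satisfying* (B′) *and* (R). *The following are equivalent.*

(a) *For each maximal monotone $A$ with a zero, all bounded orbits, over all initial points and all weights satisfying* (C1) *and* (C2), *converge strongly to the same point.*

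(b) *$I-g$ is strictly pseudomonotone and of class $(S_+)$.*

*In that case the limit is the only solution of* (1.2). *If $\|g(x)\|\le k\|x\|+c$ with $k<1$, the word "bounded" can be omitted from* (a).

*Remark 3.* Lipschitz continuity cannot be replaced by Hölder continuity in Corollary 1. On $\ell^2$, with $D$ as in Remark 2, let
$$Mx=\chi(x)x,\qquad\chi(x)=\min\Big\{1,\sqrt{\big|\|x\|-1\big|}+\|Dx\|\Big\}>0.$$
The standard basis shows that $(S_+)$ fails. Nevertheless, (a) holds.

Indeed, each orbit is also an orbit for $g=0$, with weights $\alpha_n'=\alpha_n\chi(x_n)$ and parameters $\beta_n'=\beta_n+o(1)$. It is therefore bounded, and it converges to $P_F0$ if $\sum_n\alpha_n'=\infty$. Suppose instead that this sum is finite. Then $\liminf_n\chi(x_n)=0$, so a subsequence is weakly null with norms tending to $1$. By Lemma 2(i), $0\in F$, and so $\|x_{n+1}\|\le(1-\alpha_n')\|x_n\|$. Thus $s_n=\|x_n\|-1$ is positive and decreases to $0$, and eventually $s_{n+1}\le s_n-\alpha_n\sqrt{s_n}$. This gives $\sqrt{s_{n+1}}\le\sqrt{s_n}-\alpha_n/2$, contrary to (C2).

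The weights in Theorem 2 were chosen to suit $g$. For nonexpansive $g$, counterexamples exist for every admissible choice, including $\alpha_n=1/(n+1)$. Following Petryshyn [20], we call $g$ *demicompact* if every bounded sequence $\{z_m\}$ for which $\{Mz_m\}$ converges strongly has a strongly convergent subsequence.

**Theorem 3.** *Let $g:H\to H$ be nonexpansive. Fix any $\{\alpha_n\}$, $\{\beta_n\}$ and $\{r_n\}$ satisfying* (C1), (C2), (B′) *and* (R). *The following are equivalent.*

(a) *For each maximal monotone $A$ with a zero, every bounded orbit converges strongly.*

(b) *$g$ is demicompact, and there are no points $x\ne y$ such that*
$$Mx=My\ne0,\qquad\langle Mx,x-y\rangle=0.\tag{3.8}$$

*Proof.* Since $g$ is nonexpansive, $M$ is $2$-Lipschitz and
$$\langle Mx-My,x-y\rangle\ge\tfrac12\|Mx-My\|^2.\tag{3.9}$$

*Step 1. We prove that* (b) *implies* (a).

For a bounded orbit, choose $K$ and $q$ as in Theorem 1. By (3.9),
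$$\langle Mx_n,x_n-q\rangle\ge\tfrac12\|Mx_n-Mq\|^2+\langle Mq,x_n-q\rangle.$$
The last term has nonnegative lower limit, and hence so does the left side. By demicompactness, any subsequence along which the left side tends to $0$ has a further subsequence converging strongly to some $z\in K$, with $Mz=Mq$ and $\langle Mq,z-q\rangle=0$. Such subsequences exist by Lemma 2(iii).

If $Mq=0$, then $z$ is fixed by $g$ and by all $T_n$. So $\|x_n-z\|$ is nonincreasing, and $x_n\to z$.

If $Mq\ne0$, then (b) forces $z=q$. Thus for each $\varepsilon>0$ there is $c>0$ such that $\langle Mx_n,x_n-q\rangle\ge c$ for all large $n$ with $\|x_n-q\|\ge\varepsilon$. Summing (2.2) gives the assertion of Step 2 of Theorem 1, and Step 3 of that proof gives $x_n\to q$.

*Step 2. We reduce the converse to two cases.*

Assume that (a) holds and (b) fails. We first record an estimate. Let $x=\sum_i\lambda_iu_i$ be a convex combination of points of a set of diameter $d$, and suppose that $\|Mu_i-b\|\le\eta$ for all $i$. By (3.9),
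$$\tfrac12\sum_i\lambda_i\|Mx-Mu_i\|^2\le\sum_i\lambda_i\langle Mx-Mu_i,x-u_i\rangle=\sum_i\lambda_i\langle b-Mu_i,x-u_i\rangle\le\eta d.$$
Therefore
$$\|Mx-b\|\le\eta+\sqrt{2\eta d}.\tag{3.10}$$

If (3.8) occurs, translate so that $x=0$, and put $b=M0\ne0$. Then $y\perp b$, and $M=b$ on $[0,y]$ by (3.10).

If $g$ is not demicompact, then after a translation there are $z_m\rightharpoonup0$ with $\|z_m\|\to\rho>0$ and $Mz_m\to b$. By (3.9), $M0=b$. Orthogonalizing a subsequence gives an orthonormal sequence $\{e_m\}$ with $e_m\perp b$ and $M(\rho e_m)\to b$. By (3.10),
$$\sup\big\{\|Mx-b\|:x\in\operatorname{co}\{0,\rho e_m,\rho e_j\}\big\}\longrightarrow0\qquad(m,j\to\infty).\tag{3.11}$$

*Step 3. We obtain a contradiction when $b\ne0$.*

Put $t_m=2^{-m}/20$ for $m\ge0$. In either situation of Step 2 there are $\kappa>0$ and vectors $v_m\perp b$ with
$$\|v_m\|\le\|b\|/20,\qquad\|v_m-v_{m+1}\|\ge\kappa,\qquad\|Mv_m-b\|\le t_m\|b\|.$$
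In the first situation, alternate between $0$ and a small positive multiple of $y$. In the second, take a fixed small positive multiple of a subsequence of $\{e_m\}$.

Let $p_m=v_m-t_mb$. Then $\|p_m-p_{m+1}\|\ge\kappa$ and $\|Mp_m-b\|\le3t_m\|b\|$. For $j>m$ we have $\|p_j-p_m\|\le3\|b\|/20$, and so
$$\langle Mp_m,p_j-p_m\rangle\ge\Big(t_m-t_j-\frac{9t_m}{20}\Big)\|b\|^2\ge\frac{t_m\|b\|^2}{20}.$$
Put $G_m=\overline{\operatorname{co}}\{p_j:j\ge m\}$, so that $G_m=\operatorname{co}(\{p_m\}\cup G_{m+1})$. Every $x\in G_m\setminus\{p_m\}$ satisfies
$$\langle Mx,x-p_m\rangle\ge\langle Mp_m,x-p_m\rangle>0.$$
Thus $p_m$ is the only solution of (1.2) for $F=G_m$.

Fix $x_0$. For positive $\delta_i$, the operator $A_m=N_{G_0}+\sum_{i=1}^m\delta_i(I-P_{G_i})$ has bounded domain and zero set $G_m$. By Lemma 1, assumption (a) and Lemma 2(iii), its orbit converges to $p_m$.

We choose the $\delta_i$ and increasing indices $n_m$ alternately. Given $A_m$, take $n_m$ such that its orbit satisfies $\|x_{n_m}-p_m\|<\kappa/8$. Then take $\delta_{m+1}\le2^{-m-1}$ so small that each of $x_{n_0},\dots,x_{n_m}$ moves by less than $2^{-m-1}\kappa/8$.

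The full sum is maximal monotone and has bounded domain. Every point of $\bigcap_mG_m$ is a zero of it, and this intersection is nonempty by weak compactness. Its orbit is bounded by Lemma 1, and $\|x_{n_m}-p_m\|\le\kappa/4$ for all $m$ by Lemma 4(ii). This contradicts (a).

*Step 4. We obtain a contradiction when $b=0$.*

In this case (3.11) holds. Let $\{f_k\}_{k\ge0}$ be a subsequence of $\{e_m\}$, to be specified below, and put $R_k=(1+2^{-k})\rho/4$. Apply Lemma 5 to pass from $R_kf_k$ to $R_{k+1}f_{k+1}$ for each $k$, and concatenate the results. We obtain points $u_0,u_1,\dots$ and half-spaces $G_1,G_2,\dots$. They satisfy (2.3) for all indices, because the points after the $k$th passage are nonnegative combinations of $f_{k+1},f_{k+2},\dots$. The polygonal path of the $k$th passage lies in $\operatorname{co}\{0,\rho f_k,\rho f_{k+1}\}$.

Put $\lambda_n=(1-\alpha_n)(1-\beta_n)$, $\eta=1/24$, $n_0=0$ and $\delta_1=1$. Given $n_{i-1}$ and $\delta_i$, define
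$$\pi_i(n)=\prod_{l=n_{i-1}}^{n-1}\Big(1-\frac{\lambda_lr_l\delta_i}{1+r_l\delta_i}\Big),$$
which tends to $0$ as $n\to\infty$. Choose $n_i>n_{i-1}$, and then $\delta_{i+1}\in(0,\delta_i/2]$, so that
$$\pi_i(n_i)\le2^{-i}\eta,\qquad2\delta_{i+1}\sum_{n<n_i}r_n\le2^{-i}\eta.$$
These numbers do not depend on the choice of $\{f_k\}$. Let
$$A=\sum_{i\ge1}\delta_i(I-P_{G_i}),\qquad w_n=u_i+\pi_i(n)(u_{i-1}-u_i)\quad(n_{i-1}\le n<n_i).$$
The operator $A$ is maximal monotone and vanishes at $0$. Each passage occupies a finite number of indices $n$, and this number is independent of $\{f_k\}$. By (3.11), we can therefore choose $\{f_k\}$ so that $\sum_n\|Mw_n\|\le\eta\rho$.

One step of (IS) is the nonexpansive mapping
$$V_nx=x-\lambda_n(x-J_{r_n}x)-\alpha_nMx.$$
For $n_{i-1}\le n<n_i$, let $J'$ be the resolvent, with parameter $r_n$, of the $i$th partial sum of $A$. Lemma 4(iv) gives
$$w_n-\lambda_n(w_n-J'w_n)=u_i+\pi_i(n+1)(u_{i-1}-u_i).$$
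This equals $w_{n+1}$ unless $n+1=n_i$, in which case the difference has norm at most $2^{-i}\eta\rho$. Lemma 4(i) gives $\|J_{r_n}w_n-J'w_n\|\le2r_n\delta_{i+1}\rho$. Adding the three kinds of error, we find
$$\sum_n\|V_nw_n-w_{n+1}\|\le3\eta\rho=\rho/8.$$

The orbit from $w_0$ therefore satisfies $\|x_n-w_n\|\le\rho/8$ for all $n$, and it is bounded. The sequence $\{w_n\}$ visits every point $R_kf_k$, and these points are more than $\sqrt2\rho/4$ apart. Hence the orbit does not converge, contrary to (a). □

*Remark 4.* Condition (b) of Theorem 3 does not involve the control sequences. So if a nonexpansive $g$ has property (a) for one admissible choice of them, it has that property for every admissible choice. For example, a nonzero translation of the Euclidean plane satisfies (3.8), and no choice of weights makes it admissible. On the other hand, $g=I-P_U$, where $U$ is the closed unit ball of $H$, satisfies (b). It is not weakly contractive, since it preserves distances along each ray from the origin outside $U$.
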